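\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\def\Real{\mathbb{R}}
\def\G{\mathcal{G}}

\begin{document}
\title{Orthogonal Expansion and Bias Bound in DNA Library Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the accuracy of loopy belief propagation (loopy BP) in group
testing. In DNA library screening, clones are tested in pools, and loopy BP
estimates the posterior probability that each clone is positive. Kanamori,
Uehara and Jimbo bounded the leading bias term of this estimate in terms of
the overlap of two pools, and their bound is the reason for choosing a
balanced incomplete block design. Their proof evaluates three families of
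third moments case by case. We give a short proof of the same bound in which
none of these moments is evaluated. The bias term is written as one
expectation of two regression residuals. When the label of one clone is held
fixed, orthogonality and the binomial theorem give the bound with exactly its
original constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider Bayesian inference for group testing. The aim of a group test is
to find the few positive items in a large population by testing subsets
instead of individuals. In DNA library screening the items are {\it clones},
the tested subsets are {\it pools}, and the family of all pools is the
{\it pooling design}. Here the design is fixed before any outcome is seen.

The outcomes can be decoded by combinatorial rules \citep{du99} or through
posterior probabilities. For the latter purpose \citet{knill96} used Markov
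chain Monte Carlo, and \citet{uehara09} used {\it loopy belief propagation}
(loopy BP). Loopy BP is fast, but its output is biased. In coding theory,
\citet{tanaka01} and \citet{ikeda04} identified the leading term of the bias
as an embedding curvature, and showed that it vanishes when no two parity
checks share more than one bit. \citet{kanamori10} treated pools with
arbitrary overlap. Their main result, Theorem~2 of that paper, bounds the
contribution of two pools $r,s$ by an explicit function of $|r|$, $|s|$ and
$|r\cap s|$.

The only proof of this bound known to us is the original one. It computes
three third order tensors and their contractions, separately for a clone in
one pool and for a clone in both. It then cancels terms among them and
estimates the two resulting formulas. We make the cancellation first, by
removing the constant and linear parts from the log-likelihood of each pool.
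One coefficient estimate then covers every position of the clone.

The tools are classical. Orthogonal expansion in independent variables goes
back to \citet{hoeffding48} and, for binary variables, \citet{bahadur61}. It
also underlies the loop series of \citet{chertkov06}. In particular,
\citet[Section~5.3]{watanabe09} expand the beliefs of loopy BP in the same
basis, with no linear terms. Our starting identity \eqref{eqn:residual} is a
probabilistic way of writing the curvature of \citet{ikeda04}. The
contribution of this paper is the short route from that identity to the bound.

The paper is arranged as follows. Section~\ref{sec:prelim} describes the
model, and Section~\ref{sec:bias} defines the bias term.
Section~\ref{sec:design} states the main bound, Theorem~\ref{thm:bound},
together with the two companion theorems of \citet{kanamori10}, and
Section~\ref{sec:conclusion} contains concluding remarks. The bound is proved
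from the definitions in Appendices~\ref{app:expansion} and~\ref{app:bound}.
No proof in this paper relies on a cited result.

\section{Preliminaries on Screening and Loopy Belief Propagation}
\label{sec:prelim}
Let $x=(x_1,\ldots,x_n)\in\{0,1\}^n$ list the labels of the clones, where
$x_i=1$ means that clone $i$ is positive. A pool is a set
$r\subset\{1,\ldots,n\}$, and $\G$ denotes the pooling design. Suppose that
the labels are independent a priori, and that the outcomes of the pools are
independent given $x$. The posterior probability then takes the form
\[
 q(x)\propto\exp\Big\{h^\top x+\sum_{r\in\G}c_r(x)\Big\},
\]
where $h\in\Real^n$ describes the prior, and the log-likelihood $c_r$ is a real
function of the labels $x_j$, $j\in r$.

Loopy BP replaces $q$ by a product distribution
\[
 \bar q(x;\theta_0)\propto\exp\{h^\top x+\theta_0^\top x\},
\]
where $\theta_0\in\Real^n$ is found by a fixed point iteration. The details of
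the iteration are not needed, because our arguments apply to every $\theta_0$.
From now on $E$ is the expectation under $\bar q(x;\theta_0)$, and we put
\[
 \bar x_j=E[x_j],\qquad y_j=x_j-\bar x_j,\qquad \bar c_r=E[c_r].
\]
The variables $y_1,\ldots,y_n$ are independent and have mean zero.

\section{Leading Term of the Bias}
\label{sec:bias}
The bias at clone $i$ is the difference between the marginal probability
$q(x_i=1)$ and its estimate $\bar x_i$. Following \citet{ikeda04},
\citet{kanamori10} write its leading term as
$\frac12\sum_{r\neq s}B_{rsi}$, where $B_{rsi}$ is defined as follows. For
clones $i,j,k$ and pools $r,s$, let
\begin{gather*}
 g_{jj}=E[y_j^2]=\bar x_j(1-\bar x_j),\qquad
 \widetilde g_{jr}=E[y_j(c_r-\bar c_r)]/g_{jj},\\
 T_{ijk}=E[y_iy_jy_k],\qquad
 T_{ijr}=E[y_iy_j(c_r-\bar c_r)],\qquad
 T_{irs}=E[y_i(c_r-\bar c_r)(c_s-\bar c_s)].
\end{gather*}
Then
\begin{equation}
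 \label{eqn:B}
 B_{rsi}=-T_{irs}-\sum_{j,k=1}^nT_{ijk}\widetilde g_{jr}\widetilde g_{ks}
 +\sum_{j=1}^n\big(T_{ijr}\widetilde g_{js}+T_{ijs}\widetilde g_{jr}\big).
\end{equation}
As in \citet{kanamori10}, the results below concern this quantity, and not the
higher order terms of the bias.

\section{Relation between Overlap of Pools and Bias}
\label{sec:design}
The indicator of a label pattern on $r$ is a product of factors $x_j$ and
$1-x_j$. Hence every function of $x_j$, $j\in r$, can be written as a finite
sum
\begin{equation}
 \label{eqn:form}
 c_r(x)=h_r+\sum_\ell b_{r\ell}\prod_{j\in r}(x_j-a_{r\ell j}),\qquad
 h_r,\,b_{r\ell}\in\Real,\quad a_{r\ell j}\in[0,1].
\end{equation}

We begin with pools of small overlap.
\begin{theorem}[\citealp{ikeda04,kanamori10}]
 \label{thm:zero}
 If $|r\cap s|\le1$, then $B_{rsi}=0$ for all $c_r,c_s$ and all $i$.
\end{theorem}
This is a by-product of the expansion in Appendix~\ref{app:expansion}. The
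main theorem deals with arbitrary overlap.

\begin{theorem}[\citealp{kanamori10}]
 \label{thm:bound}
 Write $c_r$ and $c_s$ as in \eqref{eqn:form}. Assume that
 $\sum_{\ell,\ell'}|b_{r\ell}b_{s\ell'}|\le C$, and that all the numbers
 $|\bar x_j-a_{r\ell j}|$ and $|\bar x_j-a_{s\ell' j}|$ are at most $\delta$,
 where $0<\delta\le1$. Then for every $i=1,\ldots,n$,
 \begin{equation}
  \label{eqn:bound}
  |B_{rsi}|\le C\cdot\frac{\delta^{|r|+|s|-2}}{2}
  \Big(1+\frac1{4\delta^2}\Big)^{|r\cap s|}.
 \end{equation}
\end{theorem}
The proof is completed in Appendix~\ref{app:bound}. The original statement
also assumes that $\delta<1$ and that the above differences are nonzero.
Neither assumption is needed.

\begin{example}
 In DNA library screening the outcome of a pool depends only on whether the
 pool contains a positive clone. Up to an additive constant,
 $c_r(x)=-\rho_r\prod_{j\in r}(1-x_j)$, where $\rho_r$ is the log-likelihood
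 ratio of the outcome. Thus \eqref{eqn:bound} holds with $C=|\rho_r\rho_s|$
 and $\delta=\max_j(1-\bar x_j)$.
\end{example}

Let $\G$ consist of $m\ge2$ pools of size $d$, and let $\lambda(\G)$ be the
largest overlap of two distinct pools. If the same $C$ and $\delta$ serve for
all pairs, then summing \eqref{eqn:bound} gives
\[
 \Big|\frac12\sum_{r\neq s}B_{rsi}\Big|
 \le\frac{Cm(m-1)}4\,\delta^{2d-2}\Big(1+\frac1{4\delta^2}\Big)^{\lambda(\G)}.
\]
One is therefore led to minimize $\lambda(\G)$. We include this last step for
completeness. Its proof is the double count used by \citet{kanamori10}, which
is familiar from the bound of \citet{johnson62}.

\begin{theorem}[\citealp{kanamori10}]
 \label{thm:design}
 Let $\bar\G$ consist of $m\ge2$ pools of size $d$ on $n$ clones, and put
 $\bar\lambda=\lambda(\bar\G)$ and $\bar k=\lceil md/n\rceil$. Assume that any
 two distinct pools of $\bar\G$ share $\bar\lambda$ or $\bar\lambda-1$ clones,
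 and that each clone lies in $\bar k$ or $\bar k-1$ pools. Then
 $\lambda(\G)\ge\bar\lambda$ for every design $\G$ with the same $m,n,d$.
\end{theorem}
\begin{proof}
 Let clone $i$ lie in $k_i$ pools of $\G$. Since $\sum_ik_i=md$, the total
 overlap of ordered pairs is
 \[
  \sum_{r\neq s}|r\cap s|=\sum_{i}k_i(k_i-1)
  =\sum_i(k_i-\bar k)(k_i-\bar k+1)+(\bar k-1)(2md-n\bar k).
 \]
 A product of two consecutive integers is nonnegative, and for $\bar\G$ every
 product in the last sum is zero. So the mean overlap in $\G$ is at least the
 mean overlap in $\bar\G$, which exceeds $\bar\lambda-1$. Hence some overlap in
 $\G$ is at least $\bar\lambda$.
\end{proof}

A balanced incomplete block design, with points as pools and blocks as clones,
meets both assumptions. For given $C$ and $\delta$ it therefore minimizes the
above bound on the leading bias term.

\section{Concluding Remarks}
\label{sec:conclusion}
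We have derived the bias bound of \citet{kanamori10} from one orthogonal
expansion. The proof accounts for each factor in \eqref{eqn:bound}. The
constant $1/2$ bounds $E|y_i|$, the factor $\delta^{-2}$ is the cost of holding
$x_i$ fixed in two functions, and the last factor is a sum over the subsets of
$r\cap s$. The remark at the end of Appendix~\ref{app:bound} shows that $1/2$
can even be replaced by $\bar x_i(1-\bar x_i)$, which is small for a clone that
is unlikely to be positive. Whether the higher order terms admit an equally
short estimate is left for future work.

\appendix

\section{Expansion of $B_{rsi}$}
\label{app:expansion}
Let $R_r=c_r-\bar c_r-\sum_j\widetilde g_{jr}y_j$ be the residual of the linear
regression of $c_r$ on $x$. Multiplying out $R_rR_s$ produces the four terms of
\eqref{eqn:B}, so that
\begin{equation}
 \label{eqn:residual}
 B_{rsi}=-E[y_iR_rR_s].
\end{equation}
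This is bilinear in $(c_r,c_s)$, and it is zero when either function is
constant. By \eqref{eqn:form} and the triangle inequality, it suffices to prove
Theorem~\ref{thm:zero}, and Theorem~\ref{thm:bound} with $C=1$, for single
products $c_r=\prod_{j\in r}(x_j-a_{rj})$ and $c_s=\prod_{j\in s}(x_j-a_{sj})$.

Put $y_A=\prod_{j\in A}y_j$. By independence, $E[y_Ay_{A'}]=0$ for $A\neq A'$.
With $u_{rj}=\bar x_j-a_{rj}$ we have
\[
 c_r=\prod_{j\in r}(y_j+u_{rj})
 =\sum_{A\subset r}y_A\prod_{j\in r\setminus A}u_{rj}.
\]
By orthogonality, $\bar c_r$ and $\widetilde g_{jr}$ are the coefficients of
$1$ and $y_j$ in this sum. Thus $R_r$ is the part of the sum with $|A|\ge2$.
Grouping its terms according to $V=A\setminus\{i\}$, we get
\[
 R_r=\sum_{V\subset r\setminus\{i\}}\alpha_{rV}\,y_V,\qquad
 \alpha_{rV}=w_{rV}\prod_{j\in r\setminus(V\cup\{i\})}u_{rj},
\]
where $w_{rV}$ is the following function of $x_i$ alone:
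\begin{equation}
 \label{eqn:w}
 \begin{array}{c|ccc}
   & |V|=0 & |V|=1 & |V|\ge2\\ \hline
  i\notin r & 0 & 0 & 1\\
  i\in r & 0 & y_i & y_i+u_{ri}=x_i-a_{ri}
 \end{array}
\end{equation}
The same holds for $s$. The products $y_V$ with $i\notin V$ are orthogonal, and
they are jointly independent of $x_i$. Therefore \eqref{eqn:residual} becomes
\begin{equation}
 \label{eqn:sum}
 B_{rsi}=-\sum_{V\subset(r\cap s)\setminus\{i\}}
 E[y_i\,\alpha_{rV}\alpha_{sV}]\;E[y_V^2].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
 By \eqref{eqn:w}, a nonzero term of \eqref{eqn:sum} has either $|V|\ge2$, or
 $|V|=1$ and $i\in r\cap s$. Since $i\notin V$, both force $|r\cap s|\ge2$.
\end{proof}

\section{Estimate of $|B_{rsi}|$}
\label{app:bound}
\begin{proof}[Proof of Theorem~\ref{thm:bound}]
 Every entry of \eqref{eqn:w} lies in $[-1,1]$, and the product in
 $\alpha_{rV}$ has at least $|r|-|V|-1$ factors, each of absolute value at most
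 $\delta\le1$. Hence $|\alpha_{rV}|\le\delta^{|r|-|V|-1}$, and likewise for
 $s$. Also $E|y_i|=2\bar x_i(1-\bar x_i)\le1/2$ and
 $E[y_V^2]=\prod_{j\in V}\bar x_j(1-\bar x_j)\le4^{-|V|}$. By \eqref{eqn:sum}
 and the binomial theorem,
 \[
  |B_{rsi}|\le\frac12\sum_{V\subset r\cap s}\delta^{|r|+|s|-2|V|-2}\,4^{-|V|}
  =\frac{\delta^{|r|+|s|-2}}2\Big(1+\frac1{4\delta^2}\Big)^{|r\cap s|}.
  \qedhere
 \]
\end{proof}

\begin{remark}
 For any function $f$ we have
 $E[y_if(x_i)]=\bar x_i(1-\bar x_i)(f(1)-f(0))$. By \eqref{eqn:w}, the function
 $f=w_{rV}w_{sV}$ is a constant, or $x_i-a$, or $(x_i-a)(x_i-a')$, with
 $a,a'\in[0,1]$. Accordingly $f(1)-f(0)$ equals $0$, $1$ or $1-a-a'$, and so
 $|E[y_iw_{rV}w_{sV}]|\le\bar x_i(1-\bar x_i)$. Using this in \eqref{eqn:sum}
 replaces the constant $1/2$ in \eqref{eqn:bound} by
 $\bar x_i(1-\bar x_i)\le1/4$.
\end{remark}

\begin{thebibliography}{11}

\bibitem[Bahadur(1961)]{bahadur61}
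Bahadur R.R., 1961.
\newblock A representation of the joint distribution of responses to $n$
dichotomous items.
\newblock In H.~Solomon (ed.), \emph{Studies in Item Analysis and Prediction},
158--168. Stanford University Press.

\bibitem[Chertkov and Chernyak(2006)]{chertkov06}
Chertkov M., Chernyak V.Y., 2006.
\newblock Loop series for discrete statistical models on graphs.
\newblock \emph{J. Stat. Mech.}, P06009.

\bibitem[Du and Hwang(1999)]{du99}
Du D.Z., Hwang F.K., 1999.
\newblock \emph{Combinatorial Group Testing and Its Applications}, 2nd ed.
\newblock World Scientific.

\bibitem[Hoeffding(1948)]{hoeffding48}
Hoeffding W., 1948.
\newblock A class of statistics with asymptotically normal distribution.
\newblock \emph{Ann. Math. Statist.}, 19(3), 293--325.

\bibitem[Ikeda et~al.(2004)]{ikeda04}
Ikeda S., Tanaka T., Amari S., 2004.
\newblock Information geometry of turbo and low-density parity-check codes.
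\newblock \emph{IEEE Trans. Inform. Theory}, 50(6), 1097--1114.

\bibitem[Johnson(1962)]{johnson62}
Johnson S.M., 1962.
\newblock A new upper bound for error-correcting codes.
\newblock \emph{IRE Trans. Inform. Theory}, 8(3), 203--207.

\bibitem[Kanamori et~al.(2010)]{kanamori10}
Kanamori T., Uehara H., Jimbo M., 2010.
\newblock Pooling design and bias correction in DNA library screening.
\newblock arXiv:1004.4041.

\bibitem[Knill et~al.(1996)]{knill96}
Knill E., Schliep A., Torney D., 1996.
\newblock Interpretation of pooling experiments using the Markov chain Monte
Carlo method.
\newblock \emph{J. Comput. Biol.}, 3(3), 395--406.

\bibitem[Tanaka et~al.(2001)]{tanaka01}
Tanaka T., Ikeda S., Amari S., 2001.
\newblock Information-geometrical significance of sparsity in Gallager codes.
\newblock \emph{Advances in Neural Information Processing Systems}, 14.

\bibitem[Uehara and Jimbo(2009)]{uehara09}
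Uehara H., Jimbo M., 2009.
\newblock A positive detecting code and its decoding algorithm for DNA library
screening.
\newblock \emph{IEEE/ACM Trans. Comput. Biol. Bioinformatics}, 6(4), 652--666.

\bibitem[Watanabe and Fukumizu(2009)]{watanabe09}
Watanabe Y., Fukumizu K., 2009.
\newblock Graph polynomials and approximation of partition functions with loopy
belief propagation.
\newblock arXiv:0903.4527.

\end{thebibliography}
\end{document}
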